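# The query complexity of the discrepancy principle for split cocoercive equations with a compact transfer mapping

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L$ be a known compact, non-surjective linear mapping between real Hilbert spaces and let $F$ be an unknown $1$-cocoercive operator. Suppose that $F(Lp)=f$ has a solution in the unit ball and that $f$ is known up to an error $\delta$. We ask how many queries (evaluations of $F$ or implicit proximal steps) are needed to find a point of a prescribed, sufficiently large ball with residual less than $\tau\delta$, where $\tau>1$. Up to an explicit remainder, we express the logarithm of this number through the singular values $\sigma_j$ of $L$. The upper bound comes from a deterministic algorithm, and the lower bound holds for all adaptive randomized algorithms. As $\delta\to0$, the number of queries has order $\delta^{-d/2}$ if $L$ has rank $d$. If $\sigma_j\sim Aj^{-\beta}$, it equals $\exp((c+o(1))\delta^{-1/\beta})$ with an explicit constant $c$. We also give consequences for the split common solution problem in $\mathbb R^d$.

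2020 *Mathematics Subject Classification.* 47H05, 47J06, 65J20, 65Y20.

*Key words and phrases.* Hilbert space, cocoercive operator, split problem, discrepancy principle, query complexity.

## 1. INTRODUCTION

This paper deals with the following noisy split equation problem (NSEP, for short): find $x\in H$ such that

$$\|x\|\le\rho\quad\text{and}\quad\|F(Lx)-f^\delta\|<\varepsilon. \tag{1.1}$$

The standing assumptions are these.

(O1) $H$ and $K$ are real Hilbert spaces. The transfer mapping $L:H\to K$ is a known nonzero compact linear operator with positive singular values $\sigma_1\ge\sigma_2\ge\cdots$. It is not surjective, which is automatic if $\dim K=\infty$.

(O2) The cost operator $F:K\to K$ is $1$-cocoercive and is accessible only through queries.

(O3) $F(Lp)=f$ for some $p$ with $\|p\|\le1$. We are given $\delta>0$ and $f^\delta$ with $\|f^\delta-f\|\le\delta$.

(O4) $\varepsilon\ge\tau\delta$ for a fixed $\tau>1$, and $20\varepsilon/\delta\le\rho<\infty$.

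Other cocoercivity coefficients and other bounds on $\|p\|$ reduce to these by scaling. For $\varepsilon=\tau\delta$, the residual condition in (1.1) is the discrepancy principle, the usual stopping test for inexact data.

The split common solution problem for monotone operator equations (SCSP-MOE, for short) asks for $p$ with $F_i(L_ip)=f_i$ for $i=0,\dots,N$, where the $F_i$ are cocoercive and $L_0=I$ (see [5]). In the product space it takes the form $F(Lp)=f$. For exact data, Huyen, Ha and Tuyen [10] proved the strong convergence of two inertial projection algorithms built on the implicit step

$$z_n+L_{c(n)}^*\big(F_{c(n)}(L_{c(n)}z_n)-f_{c(n)}\big)=y_n, \tag{1.2}$$

where $c$ is an index control mapping. They were motivated by computational cost, but their theorems do not bound the number of steps, and they do not allow errors in the $f_i$.

Inexact data are well understood for a single monotone equation without a transfer mapping. There, one implicit step with a large step size, that is, Lavrentiev regularization, gives a residual below $\tau\delta$ (see [1, 8] and [9, Section 2]). For more general equations and systems, Landweber and Kaczmarz methods meet a discrepancy principle under the tangential cone condition (see [6, 7]), which does not follow from cocoercivity. For arbitrary Lipschitz equations in $d$ variables, a grid search with about $\varepsilon^{-d}$ points is optimal [17]. The exact complexity of one nonexpansive fixed point equation with exact data is known [14]. None of these results determines the cost of (1.1), so we pose two questions.

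(Q1) How many queries does the NSEP require for a given transfer mapping?

(Q2) How much can be saved by choosing the queries adaptively, for example through inertial components, projections or randomization?

Put $\Delta=\varepsilon^2-\delta^2$. For $0<t<1-\delta^2/\varepsilon^2$, let $\theta_j(t)$ be the positive root of

$$t^2\theta^2+(1-t^2)\theta=\frac{(1-t)^2\sigma_j^2}{4t\,((1-t)\varepsilon^2-\delta^2)}, \tag{1.3}$$

and define

$$\mathcal I=\min_t\ \frac12\sum_j\log_+\theta_j(t),\qquad n=\#\Big\{j:\sigma_j\ge\frac{\Delta}{2\delta}\Big\}. \tag{1.4}$$

Assume (O1)–(O4) and $\Delta<\delta\sigma_1$. The last condition holds for $\varepsilon=\tau\delta$ and all small $\delta$. We prove that the least number $Q$ of queries needed for the NSEP satisfies

$$\mathcal I-C\sqrt n\ \le\ \log Q\ \le\ \mathcal I+C\sqrt n\,\log\frac{2n\sigma_1}{\sigma_n}, \tag{1.5}$$

where $C$ depends only on $\tau$. For $\varepsilon=\tau\delta$ and $\delta\to0$, the remainders are of lower order if $L$ has finite rank or its singular values decay like a power or an exponential. In these cases (1.5) answers (Q1), including the leading constant of $\log Q$. The upper bound uses a list of implicit steps fixed in advance, whereas the lower bound covers all adaptive randomized algorithms. Thus the devices in (Q2) can affect only the remainder in (1.5).

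The proofs use several known ideas. The algorithm rests on Minty's parametrization of a monotone graph [12] and on the blockwise covering of ellipsoids of Dumer, Pinsker and Prelov [4]. The lower bound hides a solution in the manner of Nemirovsky and Yudin [13]. It uses a Gaussian prior on an ellipsoid, as in Pinsker [15], and the backward channel of rate distortion theory [2]. Covering numbers also govern a different problem, recovery from noisy measurements [11]. The new ingredients here are the residual estimate of Proposition 3.2 and the operators of Proposition 3.3, which match it.

Section 2 fixes the query model and collects the lemmas. Section 3 proves the two halves of (1.5) in Theorems 3.1 and 3.2, and then derives the asymptotics and the consequences for the SCSP-MOE. Section 4 contains two examples.

## 2. PRELIMINARIES

Logarithms are natural, $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$. We fix orthonormal systems $\{\phi_j\}\subset H$ and $\{\psi_j\}\subset K$ with $Lx=\sum_j\sigma_j\langle x,\phi_j\rangle\psi_j$. A subscript $j$ on a vector denotes its coordinate in the relevant system. Unless stated otherwise, $C$ is a constant that depends only on $\tau$ and may change from line to line.

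**Definition 2.1.** An operator $G:K\to K$ is $1$-cocoercive if
$$\langle G(y)-G(y'),y-y'\rangle\ge\|G(y)-G(y')\|^2,\quad\forall y,y'\in K.$$

Such an operator is nonexpansive. We write $G=F-f^\delta$. An instance of the NSEP is then a $1$-cocoercive operator $G$ with $\|G(Lp)\|\le\delta$ for some $p$ in the unit ball.

**Definition 2.2.** A *query* consists of a point $z\in K$ and a bounded, self-adjoint, positive semidefinite operator $\Lambda$ on $K$. Its answer is the solution $g$ of

$$g=G(z-\Lambda g). \tag{2.6}$$

We say that the query *visits* the point $z-\Lambda g$.

**Remark 2.1.** The mapping $w\mapsto w+\Lambda^{1/2}G(z+\Lambda^{1/2}w)$ is Lipschitz and strongly monotone, so it has a zero $w$. Then $g=G(z+\Lambda^{1/2}w)$ solves (2.6). Two solutions satisfy $\|g-g'\|^2\le-\langle g-g',\Lambda(g-g')\rangle\le0$, so the answer is unique.

The choice $\Lambda=0$ is an evaluation of $G$. The choice $z=Ly$, $\Lambda=LL^*$ gives the solution $x=y-L^*g$ of $x+L^*G(Lx)=y$. Applied to one factor of a product space, this is the step (1.2).

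**Definition 2.3.** An *algorithm* chooses each query, and finally its output, as a measurable function of the earlier answers and of a random seed. The *query complexity* $Q$ is the least positive integer such that some algorithm with at most $Q$ queries achieves (1.1) with probability at least $1/2$ on every instance.

We need five lemmas. The first is the Kirszbraun–Valentine theorem applied to $y\mapsto y-2g$.

**Lemma 2.1.** (see [18]) *Suppose that $\langle g-g',y-y'\rangle\ge\|g-g'\|^2$ for all $(y,g),(y',g')$ in a set $\Gamma\subset K\times K$. Then $\Gamma$ lies in the graph of a $1$-cocoercive operator defined on $K$.*

**Lemma 2.2.** (see [3, Theorems 3.20 and 5.6]) *Let $h$ be a Gaussian vector in $\mathbb R^k$, not necessarily centred, with independent coordinates of variance at most $\ell^2$. Then $\operatorname{Var}\|h\|\le\ell^2$, and hence $|\mathsf E\|h\|-(\mathsf E\|h\|^2)^{1/2}|\le\ell$. For $u\ge0$, each of the two events $\pm(\|h\|-\mathsf E\|h\|)\ge u$ has probability at most $\exp(-u^2/(2\ell^2))$.*

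**Lemma 2.3.** *Let $h_1,\dots,h_k$ be independent, centred, nondegenerate Gaussian variables. Let $q_1,q_2$ be linear combinations of $h_1^2,\dots,h_k^2$ with positive coefficients. Then $\mathsf P(q_1<\mathsf Eq_1,\ q_2<\mathsf Eq_2)\ge1/3600$.*

*Proof.* Put $X=q_i-\mathsf Eq_i$. Expanding the fourth power gives $\mathsf EX^4\le15(\mathsf EX^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\frac{(\mathsf EX^2)^{3/2}}{(\mathsf EX^4)^{1/2}}\le\mathsf E|X|=2\,\mathsf E(-X)_+\le2\big(\mathsf EX^2\cdot\mathsf P(X<0)\big)^{1/2}.$$
Thus $\mathsf P(X<0)\ge1/60$. Both events are decreasing in the independent variables $h_j^2$, so they are positively correlated by Harris' inequality [3, Theorem 2.15]. □

**Lemma 2.4.** (see [16]) *There is an absolute constant $C$ such that, for all $d\ge1$ and $R\ge1$, a ball of radius $R$ in $\mathbb R^d$ can be covered by at most $Cd^{5/2}R^d$ unit balls.*

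Rogers states this for $d\ge9$. For smaller $d$, the volume bound $(3R)^d$ suffices.

**Lemma 2.5.** *Let $\theta_1\ge\dots\ge\theta_k\ge1$ and let $M$ be a positive integer. There is a finite subset $Z$ of the ball of radius $3$ in $\mathbb R^k$ with*
$$\log|Z|\le\frac12\sum_{j=1}^k\log\theta_j+C\sqrt k\,\log\frac{2kM\theta_1}{\theta_k},$$
*where $C$ is absolute, such that for every $\xi$ with $\|\xi\|\le1$ some $w\in Z$ satisfies*
$$\sum_{j=1}^k\theta_j(w_j-\xi_j)^2\le\|\xi\|^2+\frac1M.$$

*Proof.* Put $q=\lceil\sqrt k\,\rceil$ and split the indices into at most $q$ consecutive blocks of size at most $q$. Consider a block of size $d$ whose largest weight is $\bar\theta$. For $l=1,\dots,qM$, use Lemma 2.4 to cover the ball of squared radius $l/(qM)$ about $0$ by balls of squared radius $l/(qM\bar\theta)$. This takes at most $CqMd^{5/2}\bar\theta^{d/2}$ centres in all.

Let $\xi'$ be the part of $\xi$ in this block. Taking the least $l$ with $\|\xi'\|^2\le l/(qM)$, we find a centre $w'$ with $\bar\theta\|w'-\xi'\|^2\le\|\xi'\|^2+1/(qM)$. Hence the product $Z$ of the sets of centres has the approximation property. Points of norm greater than $3$ are never used and can be deleted. Finally, telescoping gives
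$$\sum_{\text{blocks}}d\log\bar\theta\le\sum_j\log\theta_j+q\log(\theta_1/\theta_k),$$
which yields the bound on $|Z|$. □

## 3. MAIN RESULTS

Throughout this section we assume (O1)–(O4) and $\Delta<\delta\sigma_1$. For $t\in(0,1)$ and $W>0$, define $r$, $\mu$, $\theta_j>0$, $\nu_j$ and $D_j$ by

$$\begin{gathered}r=\frac t{1-t},\qquad\mu=2\sqrt{rW},\qquad t^2\theta_j^2+(1-t^2)\theta_j=\frac{\sigma_j^2}{\mu^2},\\ \nu_j=2tr\theta_j,\qquad D_j=\nu_j+1+t.\end{gathered} \tag{3.7}$$

Then $\theta_j>1$ if and only if $\sigma_j>\mu$, and in this case $\sigma_j/\mu\le\theta_j\le\sigma_j/(t\mu)$. Multiplying $\sigma_j^2/\mu^2$ by a factor $c\ge1$ multiplies $\theta_j$ by at most $c$. Direct substitution gives

$$\sigma_j^2=2tW\theta_j(D_j+1+t),\qquad\frac{\sigma_j^2}W+\frac{\nu_j^2}r=4t\theta_jD_j. \tag{3.8}$$

The roots $\theta_j(t)$ of (1.3) correspond to $W=W(t):=\Delta-r\delta^2$. For this choice,
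$$\mu^2=4W(\Delta-W)/\delta^2\le\Delta^2/\delta^2,$$
so $\theta_1(t)>1$. The sum in (1.4) is locally finite, hence continuous in $t$. It tends to infinity at both ends of the interval, because $\mu\to0$ there. Therefore the minimum in (1.4) is attained.

From now on, $t$ denotes a minimizer and $W_*=W(t)$. The first proposition records its optimality condition.

**Proposition 3.1.** *Take $W=W_*$ in (3.7). Then*

$$\frac\Delta4\le W_*\le\frac\Delta2,\qquad\frac{\Delta}{2\delta^2}\le r\le\frac{3\Delta}{4\delta^2},\qquad\frac{\sqrt3\,\Delta}{2\delta}\le\mu\le\frac\Delta\delta. \tag{3.9}$$

*Moreover, there are $k\in\{1,\dots,n\}$, $\omega>0$ and numbers $s_j\ge0$ with the following properties.*

(i) *$\theta_j\ge1$ and $s_j^2=\omega/D_j$ for $j\le k$, while $\theta_j\le1$ for $j>k$.*

(ii) *$s_j=0$ for $j>k$, except possibly for $j=k+1$ when $\theta_{k+1}=1$. In that case $s_{k+1}^2\le\omega/D_{k+1}$.*

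(iii) *The positive numbers $s,a,m$ given by $s^2=\sum s_j^2$, $a^2=\sum\theta_js_j^2$ and $m^2=\sum(D_j+t)s_j^2$ satisfy*

$$m^2+s^2=2tW,\qquad 2tra^2=m^2-(1+2t)s^2, \tag{3.10}$$

$$a^2+\frac{m^2}{r^2}=\delta^2,\qquad a^2-s^2+\frac{m^2}{t^2}=\varepsilon^2. \tag{3.11}$$

*Proof.* Primes denote derivatives of the functions $\theta_j(\cdot)$ at $t$. Let $U$ be the sum of $\theta_j'/\theta_j$ over the indices with $\theta_j>1$. Suppose that $l\ge0$ indices have $\theta_j=1$. They share one singular value, and hence one derivative $u$.

Minimality gives $U+l\min\{u,0\}\le0\le U+l\max\{u,0\}$. So $U+\alpha u=0$ for some real $\alpha\in[0,l]$. Distributing $\alpha$ over these indices in order, we obtain weights $(\pi_j)=(1,\dots,1,\pi_{k+1},0,\dots)$ with $0\le\pi_{k+1}<1$ and $\sum\pi_j\theta_j'/\theta_j=0$.

Put $s_j^2=\omega\pi_j/D_j$, with $\omega$ chosen so that $m^2+s^2=2tW$. Then (i) and (ii) hold. The second identity in (3.10) follows from $2tr\theta_j=D_j-1-t$.

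Differentiating the equation for $\theta_j$ in (3.7), with $W=W(t)$, gives
$$(1-t)D_j\frac{\theta_j'}{\theta_j}=\frac{D_j+1+t}{2tW}\,(r\delta^2-W)-2t(\theta_j-1).$$
Multiplying by $s_j^2$ and summing, we obtain

$$r\delta^2=W+2t(a^2-s^2). \tag{3.12}$$

By (3.10),
$$ra^2=W-\frac{1+t}t\,s^2,\qquad\frac{m^2}r=2t(a^2-s^2)+\frac{1+t}t\,s^2.$$
Adding these equalities and using (3.12) proves the first identity in (3.11). The second follows from it, since $\varepsilon^2=(1+r)\delta^2+W$ and $ra^2+W=m^2/t-s^2$.

Finally, $0\le2t(a^2-s^2)\le2ra^2\le2W$. Thus (3.12) gives $W\le r\delta^2\le3W$. Together with $W+r\delta^2=\Delta$, this proves (3.9). Since $\sigma_k\ge\mu$, we also get $k\le n$. □

By (3.9), $r\ge(\tau^2-1)/2$. Hence $r$ and $t$ are bounded below by positive constants depending only on $\tau$.

### 3.1. A covering algorithm

The algorithm tries a finite list of guesses for a linear combination of the unknown solution and the unknown noise. Each guess is tested with one implicit step. In this subsection the parameters (3.7) are computed with a slightly reduced $W$.

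**Algorithm 1.**

**Step 1.** Compute (3.7) with $W=(1-\frac1{2n})W_*$. Let $k$ be the number of indices with $\theta_j>1$.

**Step 2.** Put $\lambda_j=\nu_j+2t$ for $j\le k$ and $\lambda_j=\sigma_j^2/(2W)$ for $j>k$. Define $\Lambda y=\sum_j\lambda_jy_j\psi_j$.

**Step 3.** Take the set $Z$ of Lemma 2.5 for $\theta_1,\dots,\theta_k$ and $M=16n$.

**Step 4.** Take an unused $w\in Z$ and solve (2.6) with
$$z=\sum_{j\le k}2\sqrt{t\Delta\theta_jD_j}\;w_j\psi_j.$$

**Step 5.** If $\|g\|\ge\varepsilon$, go to Step 4. Otherwise return

$$x=\sum_j\frac{z_j-\lambda_jg_j}{\sigma_j}\,\phi_j. \tag{3.13}$$

The next estimate explains the choice of the parameters.

**Proposition 3.2.** *For every instance there is $\xi\in\mathbb R^k$ with $\|\xi\|\le1$ such that, for each $w\in\mathbb R^k$, the answer in Step 4 satisfies*
$$\|g\|^2\le\varepsilon^2-\frac{W_*}{2n}+\Delta\Big(\sum_{j\le k}\theta_j(w_j-\xi_j)^2-\|\xi\|^2\Big).$$

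*Proof.* Put $h=G(Lp)$ and $y=z-\Lambda g$, so that $\|h\|\le\delta$ and $g=G(y)$. Complete $\{\psi_j\}$ to an orthonormal basis of $K$, and set $\sigma_j=\lambda_j=p_j=0$ for the added indices. Define
$$q_j=tg_j^2+(g_j-h_j)(y_j-\sigma_jp_j)-(g_j-h_j)^2-rh_j^2-tWp_j^2.$$
Cocoercivity and the equality $r\delta^2+tW_*=t\varepsilon^2$ give

$$t\|g\|^2\le t\varepsilon^2-\frac{tW_*}{2n}+\sum_jq_j. \tag{3.14}$$

First let $j\notin\{1,\dots,k\}$. Then $\sigma_j\le\mu$ and $y_j=-\sigma_j^2g_j/(2W)$. Put $u_j=(1-t)g_j-h_j$. Maximizing $q_j$ over $p_j$ yields
$$q_j\le-\frac{u_j^2}{1-t}+\frac{\sigma_j^2}{4tW}\,(u_j^2-t^2g_j^2)\le0,$$
because $4tW=(1-t)\mu^2$.

Now let $j\le k$ and put $\zeta_j=\sigma_jp_j+\nu_jh_j$. Using $y_j=z_j-(\nu_j+2t)g_j$ and $r-t=tr$, we find
$$\begin{aligned}q_j&=(g_j-h_j)\big(z_j-\zeta_j-D_j(g_j-h_j)\big)-t(Wp_j^2+rh_j^2)\\&\le\frac{(z_j-\zeta_j)^2}{4D_j}-t(Wp_j^2+rh_j^2).\end{aligned}$$
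Set $\xi_j=\zeta_j/(2\sqrt{t\Delta\theta_jD_j})$, which does not depend on $w$. The Cauchy–Schwarz inequality and (3.8) give $\Delta\xi_j^2\le Wp_j^2+rh_j^2$. Therefore $\|\xi\|^2\le(W+r\delta^2)/\Delta\le1$, and
$$q_j\le t\Delta\big(\theta_j(w_j-\xi_j)^2-\xi_j^2\big).$$
Substituting these bounds into (3.14) completes the proof. □

**Theorem 3.1.** *Assume (O1)–(O4) and $\Delta<\delta\sigma_1$. Algorithm 1 solves every instance of the NSEP with at most $|Z|$ queries, where*
$$\log|Z|\le\mathcal I+C\sqrt n\,\log\frac{2n\sigma_1}{\sigma_n}.$$
*If only evaluations of $F$ are allowed, then $C|Z|(1+\sigma_1/\delta)\log(2+n\sigma_1/\delta)$ evaluations suffice. Both statements also hold when $L$ is surjective.*

*Proof.* The proof consists of three claims.

**Claim 1.** The set $Z$ has the stated size.

By (3.9), $W\ge\Delta/8$ and $\mu>\Delta/(2\delta)$. Hence $k\le n$. Replacing $W_*$ by $W$ multiplies each $\theta_j$ by at most $(1-\frac1{2n})^{-1}$, so $\frac12\sum_{j\le k}\log\theta_j\le\mathcal I+1$. Also $\theta_1/\theta_k\le(\sigma_1/\sigma_n)^2$. The claim now follows from Lemma 2.5.

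**Claim 2.** The algorithm returns a point satisfying (1.1).

By Lemma 2.5 and Proposition 3.2, some $w\in Z$ gives

$$\|g\|^2\le\varepsilon^2-\frac{W_*}{2n}+\frac\Delta{16n}\le\varepsilon^2-\frac\Delta{16n}. \tag{3.15}$$

So the algorithm stops. For $j\le k$, both $\nu_j$ and $2t$ are at most $2r\sigma_j/\mu$. For $j>k$, we have $\lambda_j=2r\sigma_j^2/\mu^2$ and $\sigma_j\le\mu$. Thus, for all $j$,

$$\frac{\lambda_j}{\sigma_j}\le\frac{4r}\mu\le\frac6\delta,\qquad\frac{\lambda_j}{\sigma_j^2}\le\frac1W. \tag{3.16}$$

By (3.8), $z_j^2/\sigma_j^2\le2\Delta w_j^2/W\le16w_j^2$ for $j\le k$. The series (3.13) therefore converges, and $\|x\|\le12+6\varepsilon/\delta\le\rho-2$. Since $Lx=z-\Lambda g$, we have $\|G(Lx)\|=\|g\|<\varepsilon$.

**Claim 3.** Each query can be replaced by $C(1+\sigma_1/\delta)\log(2+n\sigma_1/\delta)$ evaluations.

Put $\alpha=1/(1+\|\Lambda\|)$ and $|u|_\Lambda=\|\Lambda^{1/2}u\|$. Starting from $u^0=0$, iterate
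$$u^{l+1}=(1-\alpha)u^l+\alpha G(z-\Lambda u^l).$$
Let $e=u^l-g$ and $e'=G(z-\Lambda u^l)-g$. Cocoercivity gives $\langle\Lambda e,e'\rangle\le-\|e'\|^2$. Hence
$$|u^{l+1}-g|_\Lambda^2\le(1-\alpha)^2|e|_\Lambda^2+\alpha\big(\alpha\|\Lambda\|-2(1-\alpha)\big)\|e'\|^2\le(1-\alpha)^2|e|_\Lambda^2.$$
For the guess $w$ in (3.15), it follows that $|u^l-g|_\Lambda\le(1-\alpha)^l\|\Lambda\|^{1/2}\varepsilon$.

Replace $g$ by $u^l$ in (3.13). This changes $G(Lx)$ by at most $\|\Lambda\|^{1/2}|u^l-g|_\Lambda$. By (3.16), it changes $x$ by at most $W^{-1/2}|u^l-g|_\Lambda$. Now $\|\Lambda\|\le6\sigma_1/\delta$ and $\varepsilon^2\le C\Delta$. After the stated number of steps, the two changes are therefore less than $\Delta/(32n\varepsilon)$ and $2$, respectively, and (1.1) holds. It suffices to run this many steps for each $w\in Z$ and to test (1.1). □

### 3.2. A matching lower bound

We now construct a reference operator and a family of instances. At any given point, only a small fraction of the instances differ from the reference operator. In this subsection $W=W_*$, and $k,\omega,s,a,m$ are those of Proposition 3.1.

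**Proposition 3.3.** *There are $\eta>0$ and a Borel set $\mathcal T\subset\mathbb R^k$, equipped with a probability measure, with the following property. For each unit vector $\psi\in K$ orthogonal to $\psi_1,\dots,\psi_n$, there are $1$-cocoercive operators $G^\circ$ and $G^h$, $h\in\mathcal T$, such that:*

(a) *$G^\circ(y+u\psi)=G^\circ(y)+u\psi/2$ for all $y\in K$ and $u\in\mathbb R$, and $\|G^\circ(y)\|\ge\varepsilon$ whenever $\langle y,\psi\rangle\ge-2\eta$.*

(b) *For each $h\in\mathcal T$ there is $p$ with $\|p\|\le1$ and $\|G^h(Lp)\|\le\delta$.*

(c) *$G^h(y)=G^\circ(y)$ for all $(y,h)$ outside a Borel set $\mathcal E$. For every $y\in K$, the section $\{h\in\mathcal T:(y,h)\in\mathcal E\}$ has probability at most $\exp(-\mathcal I+C\sqrt n)$.*

*Proof.* Identify $\mathbb R^k$ with the span of $\psi_1,\dots,\psi_k$. Let $\mathsf P$ be the law of a vector $h$ with independent coordinates $h_j\sim N(0,\omega\theta_j/D_j)$. Put
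$$p(h)=\sum_{j\le k}\frac{D_j+1+t}{\sigma_j}\,h_j\phi_j,\qquad b=\frac mr,\qquad\kappa=\frac{ta}m.$$
By (3.10), $\kappa^2\le t/(2r)=(1-t)/2$.

**Claim 1.** There are $C_1=C_1(\tau)$ and $\eta>0$ for which the set $\mathcal T$ defined by
$$\|p(h)\|\le1,\qquad\|h\|^2+(b+\eta)^2\le\delta^2,$$
$$\|h\|\ge a-C_1\sqrt\omega,\qquad\sum_{j\le k}\frac{D_jh_j^2}{\omega\theta_j}\ge k-C_1\sqrt k$$
satisfies $\mathsf P(\mathcal T)\ge10^{-4}$.

By (3.8) and (3.10), $\mathsf E\|p(h)\|^2\le(m^2+s^2)/(2tW)=1$. Proposition 3.1 also gives $a^2-\omega\le\mathsf E\|h\|^2\le a^2$. Since $a^2+b^2=\delta^2$, Lemma 2.3 shows that
$$\mathsf P\big(\|p(h)\|<1,\ \|h\|^2+b^2<\delta^2\big)\ge1/3600.$$
For small $\eta>0$, the first two conditions therefore hold with probability at least $2\cdot10^{-4}$.

The variances of the $h_j$ are at most $\omega/(2tr)\le C\omega$. The sum in the fourth condition has mean $k$ and variance $2k$. By Lemma 2.2 and Chebyshev's inequality, each of the last two conditions fails with probability at most $10^{-5}$ when $C_1$ is large. This proves the claim. We equip $\mathcal T$ with the measure $\mathsf P(\cdot\mid\mathcal T)$.

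**Claim 2.** For $y\in K$, define $v\in\mathbb R^k$, $\chi$ and $B$ by
$$v_j=\frac{y_j}{\nu_j+2},\qquad\chi=\sqrt{\|v\|^2+s^2},\qquad B=\frac mt-\kappa(\chi-a).$$
Then the operator
$$G^\circ(y)=v+\Big(B+\eta+\frac12\langle y,\psi\rangle\Big)\psi$$
is $1$-cocoercive and satisfies (a).

Let $v',B'$ correspond to a second point $y'$. Then
$$\begin{aligned}&\langle G^\circ(y)-G^\circ(y'),y-y'\rangle-\|G^\circ(y)-G^\circ(y')\|^2\\&\qquad=\sum_{j\le k}(\nu_j+1)(v_j-v_j')^2+\frac14\langle y-y',\psi\rangle^2-(B-B')^2.\end{aligned}$$
This is nonnegative, because $|B-B'|\le\kappa\|v-v'\|$ and $\kappa<1$.

The first part of (a) is clear. If $\langle y,\psi\rangle\ge-2\eta$, the coefficient $\widehat B$ of $\psi$ in $G^\circ(y)$ is at least $B$. Consequently
$$a\chi+\frac mt\widehat B\ge a\chi+\frac mtB=a^2+\frac{m^2}{t^2}.$$
The Cauchy–Schwarz inequality gives $\chi^2+\widehat B^2\ge a^2+m^2/t^2$. By (3.11),
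$$\|G^\circ(y)\|^2=\chi^2-s^2+\widehat B^2\ge\varepsilon^2.$$

**Claim 3.** Let $\mathcal E$ be the open set of pairs $(y,h)\in K\times\mathbb R^k$ with

$$\sum_{j\le k}D_j(v_j-h_j)^2<t\big(\|v\|^2-\|h\|^2\big)+(B-b)^2. \tag{3.17}$$

For each $h\in\mathcal T$ there is a $1$-cocoercive operator $G^h$ that satisfies (b) and agrees with $G^\circ$ at every $y$ with $(y,h)\notin\mathcal E$.

Put $y^*=Lp(h)$ and $g^*=h+(b+\eta)\psi$. Then $\|g^*\|\le\delta$ and $y^*=\sum_{j\le k}(\nu_j+2+2t)h_j\psi_j$. Computing coordinatewise, we get
$$\begin{aligned}&\langle G^\circ(y)-g^*,y-y^*\rangle-\|G^\circ(y)-g^*\|^2\\&\qquad=\sum_{j\le k}D_j(v_j-h_j)^2-t\big(\|v\|^2-\|h\|^2\big)+\frac14\langle y,\psi\rangle^2-(B-b)^2.\end{aligned}$$
This is nonnegative if $(y,h)\notin\mathcal E$. Apply Lemma 2.1 to $(y^*,g^*)$ together with the pairs $(y,G^\circ(y))$ for all such $y$.

**Claim 4.** For fixed $y$, the section $\mathcal E_y=\{h:(y,h)\in\mathcal E\}$ satisfies
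$$\mathsf P(\mathcal E_y\cap\mathcal T)\le\exp(-\mathcal I+C\sqrt k).$$

We have $B-b=m-\kappa(\chi-a)$ and $m\kappa=ta$. The terms linear in $\chi-a$ therefore cancel on the right side of (3.17), which equals
$$m^2-ts^2+t\big(a^2-\|h\|^2\big)+(t+\kappa^2)(\chi-a)^2.$$
Here $m^2-ts^2=\sum D_js_j^2\le(k+1)\omega$ and $t+\kappa^2\le(1+t)/2$. On $\mathcal T$ we have $0\le a-\|h\|\le C_1\sqrt\omega$. Since $a^2\le Ck\omega$, this gives $a^2-\|h\|^2\le C\omega\sqrt k$. Thus, on $\mathcal E_y\cap\mathcal T$,

$$\frac1{2\omega}\sum_{j\le k}D_j(v_j-h_j)^2\le\frac k2+C\sqrt k+\frac{(1+t)(\chi-a)^2}{4\omega}. \tag{3.18}$$

Let $\mathsf P_v$ be the law with independent coordinates $h_j\sim N(v_j,\omega/D_j)$. By Proposition 3.1 (i), $\frac12\sum_{j\le k}\log\theta_j=\mathcal I$. Hence
$$\frac{d\mathsf P}{d\mathsf P_v}(h)=\exp\Big(-\mathcal I+\sum_{j\le k}\frac{D_j(v_j-h_j)^2}{2\omega}-\sum_{j\le k}\frac{D_jh_j^2}{2\omega\theta_j}\Big).$$
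Using (3.18) and the last condition defining $\mathcal T$, we obtain

$$\mathsf P(\mathcal E_y\cap\mathcal T)\le\exp\Big(-\mathcal I+C\sqrt k+\frac{(1+t)(\chi-a)^2}{4\omega}\Big)\,\mathsf P_v(\mathcal T). \tag{3.19}$$

It remains to show that $\mathsf P_v(\mathcal T)$ offsets the last term in the exponent. Under $\mathsf P_v$, the variances are at most $\omega/(1+t)$, and the mean of $\|h\|^2$ lies in $[\chi^2-\omega,\chi^2]$. By Lemma 2.2, the mean of $\|h\|$ is within $2\sqrt\omega$ of $\chi$. On $\mathcal T$, however, $\|h\|$ is within $C_1\sqrt\omega$ of $a$. Lemma 2.2 and the inequality $(u-c)_+^2\ge u^2/2-c^2$, valid for $u,c\ge0$, now give
$$\begin{aligned}\mathsf P_v(\mathcal T)&\le\exp\Big(-\frac{1+t}{2\omega}\big(|\chi-a|-(C_1+2)\sqrt\omega\big)_+^2\Big)\\&\le\exp\Big((C_1+2)^2-\frac{(1+t)(\chi-a)^2}{4\omega}\Big).\end{aligned}$$
Together with (3.19), this proves the claim. Dividing by $\mathsf P(\mathcal T)$ and using $1\le k\le n$ gives (c). □

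**Theorem 3.2.** *Assume (O1)–(O4) and $\Delta<\delta\sigma_1$. For every randomized algorithm with at most $q$ queries, there is an instance of the NSEP on which it succeeds with probability at most*
$$(q+1)\exp(-\mathcal I+C\sqrt n).$$
*Consequently, (1.5) holds.*

*Proof.* Take $\eta$ from Proposition 3.3. If $L$ has infinite rank, let $\psi=\psi_J$, where $J>n$ and $\rho\sigma_J\le2\eta$. Otherwise the range of $L$ is a proper closed subspace, and we let $\psi$ be a unit vector orthogonal to it. In both cases, (a) gives $\|G^\circ(Lx)\|\ge\varepsilon$ whenever $\|x\|\le\rho$.

Fix the seed and run the algorithm with the answers of $G^\circ$. Consider the visited points together with $Lx$, where $x$ is the output. There are at most $q+1$ such points.

Suppose that $(y,h)\notin\mathcal E$ for each of these points $y$. Since (2.6) has a unique solution, induction shows that the run on $G^h$ receives the same answers and returns the same $x$. Moreover, $G^h(Lx)=G^\circ(Lx)$, so this run fails.

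By (c), the remaining $h$ have probability at most $(q+1)\exp(-\mathcal I+C\sqrt n)$. Fubini's theorem gives one $h\in\mathcal T$ for which the success probability over the seed obeys the same bound. By (b), $G^h$ is an instance. This proves the first assertion and the lower bound in (1.5). The upper bound is Theorem 3.1. □

**Remark 3.2.** Non-surjectivity cannot be dropped from Theorem 3.2. If $L$ is surjective and $\rho$ is large enough, one Lavrentiev step for $F(y)=f^\delta$, followed by the solution of $Lx=y$, achieves (1.1).

**Remark 3.3.** The bounds $\sigma_j/\mu\le\theta_j\le\sigma_j/(t\mu)$ for $\theta_j>1$, together with (3.9), give

$$0\le\mathcal I-\frac12\sum_j\log_+\frac{\delta\sigma_j}{\varepsilon^2-\delta^2}\le Cn. \tag{3.20}$$

Up to $O(n)$, the quantity $\mathcal I$ is thus the volume bound for the entropy, at scale $\sqrt\Delta$, of the ellipsoid with semi-axes $\sqrt{\delta\sigma_j}$. A grid search would instead cover the ellipsoid with semi-axes $\sigma_j$.

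**Corollary 3.1.** *Assume (O1)–(O4). Fix $L$ and $\tau$, put $\varepsilon=\tau\delta$, and let $\delta\to0$. Let $A,\beta>0$.*

(i) *If $L$ has rank $d<\infty$, then $Q\asymp\delta^{-d/2}$.*

(ii) *If $\log\sigma_j\sim-Aj^\beta$, then*
$$\log Q\sim\frac{\beta}{2(\beta+1)}\,A^{-1/\beta}\Big(\log\frac1\delta\Big)^{1+1/\beta}.$$

(iii) *If $\sigma_j\sim Aj^{-\beta}$, then $\log Q\sim c(\beta,\tau)(A/\delta)^{1/\beta}$, where*
$$c(\beta,\tau)=\min_{0<t<1-\tau^{-2}}\frac12\bigg(\frac{1-t}{2\sqrt{t((1-t)\tau^2-1)}}\bigg)^{1/\beta}\int_1^\infty\frac{d\theta}{\theta\,\big(t^2\theta^2+(1-t^2)\theta\big)^{1/(2\beta)}}.$$

*Statements (ii) and (iii) remain true if only evaluations of $F$ are allowed.*

*Proof.* In case (i), $n=d$ for small $\delta$. The remainders in (1.5) and (3.20) are then bounded, so $\log Q=\frac d2\log(1/\delta)+O(1)$.

In case (ii), put $u=\log(1/\delta)$. Then $n=O(u^{1/\beta})$, and (3.20) gives
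$$\mathcal I\sim\frac12\int_0^\infty(u-Ax^\beta)_+\,dx.$$
This equals the stated expression. The remainder in (1.5) is $O(u^{1+1/(2\beta)})$.

In case (iii), the function $\mathcal N(u)=\#\{j:\sigma_j>u\}$ is asymptotic to $(A/u)^{1/\beta}$ as $u\to0$. It is also bounded by a multiple of $u^{-1/\beta}$ for all $u>0$. For every admissible $t$,
$$\frac12\sum_j\log_+\theta_j(t)=\frac12\int_1^\infty\mathcal N\Big(\mu\sqrt{t^2\theta^2+(1-t^2)\theta}\Big)\frac{d\theta}\theta,\qquad\mu=\frac{2\delta\sqrt{t((1-t)\tau^2-1)}}{1-t}.$$
Divide by $(A/\delta)^{1/\beta}$. By dominated convergence, the quotient tends to the function minimized in (iii), uniformly on compact sets of $t$. By (3.9), the minimizers stay in one compact subinterval, so the minima converge as well. The remainder in (1.5) is $O(\delta^{-1/(2\beta)}\log(1/\delta))$.

In both (ii) and (iii), using only evaluations adds $O(\log(1/\delta))$ to the upper bound on the logarithm, by Theorem 3.1. □

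We now return to the SCSP-MOE. Let $H=H_0=\mathbb R^d$ and $L_0=I$. For $i=0,\dots,N$, let $L_i:H\to H_i$ be linear and let $F_i$ be $1$-cocoercive on the Hilbert space $H_i$. Put
$$K=H_0\oplus\dots\oplus H_N,\qquad L=(L_0,\dots,L_N),\qquad F=F_0\oplus\dots\oplus F_N.$$
Noise and residual are measured in $K$. Let $Q_{\rm sys}$ be the query complexity under (O3) and (O4) when $F$ is known to have this product form.

**Corollary 3.2.** *Let $d\ge2$ and $N\ge1$.*

(i) *Fix transfer mappings with $L_1\ne0$ and put $\varepsilon=\tau\delta$. There are $c_1,c_2>0$ such that, for all small $\delta$,*
$$c_1\delta^{-(d-1)/2}\le Q_{\rm sys}\le c_2\delta^{-d/2}.$$
*If some $L_i$ is injective and not surjective, then $Q_{\rm sys}\asymp\delta^{-d/2}$.*

(ii) *Let $N=1$ and $L_1=I$. Fix $\delta<\varepsilon$ with $\Delta<\sqrt2\,\delta$, and let $\theta(t)$ be the root of (1.3) for $\sigma_j=\sqrt2$. Then, as $d\to\infty$,*
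$$\log Q_{\rm sys}=\frac d2\min_t\log\theta(t)+O(\sqrt d\log d).$$

*Proof.* The upper bounds follow from Theorem 3.1, together with (3.20) in case (i). For the lower bounds we build product operators from Proposition 3.3. A query to any of them visits at most two points of the underlying operator. So the proof of Theorem 3.2 applies with $2(q+1)$ in place of $q+1$. We only need to check that each $G^h$ gives an instance and that the reference system has no point of residual less than $\varepsilon$.

(i) Choose a unit vector $u\in H_1$ with $\ell=\|L_1^*u\|>0$, and put $\psi=L_1^*u/\ell$. Apply Proposition 3.3 to the inclusion of $\psi^\perp$ into $\mathbb R^d$, with tolerance $\varepsilon'=(1+\frac1{2\ell})\varepsilon$. Take $F_0=G^h$, $F_1=\langle\cdot,u\rangle u$, $F_i=0$ for $i\ge2$, and $f^\delta=0$. These are instances, because $F_1\circ L_1$ vanishes on $\psi^\perp$.

Suppose that the reference system had residual less than $\varepsilon$ at $x$. Then $|\langle x,\psi\rangle|<\varepsilon/\ell$, and (a) would give $\|G^\circ(x)\|>\varepsilon'-\varepsilon/(2\ell)=\varepsilon$, a contradiction. The lower bound now follows from (3.20).

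For the last assertion of (i), apply Proposition 3.3 to $L_i$ with $\psi$ orthogonal to its range, and let all the other cost operators vanish.

(ii) Fix a unit vector $\psi$ and let $S$ be the reflection in $\psi^\perp$. Apply Proposition 3.3 to $\sqrt2$ times the inclusion of $\psi^\perp$. For $G=G^\circ$ or $G=G^h$, put
$$F_0(x)=2^{-1/2}G(\sqrt2\,x),\qquad F_1=SF_0S,\qquad f^\delta=0.$$
With $y=\sqrt2\,x$, the squared residual is $\frac12(\|G(y)\|^2+\|G(Sy)\|^2)$. For $G^h$, it is at most $\delta^2$ at the point $p\in\psi^\perp$ given by (b). For $G^\circ$, property (a) shows that it is at least $\|G^\circ(\frac12(y+Sy))\|^2\ge\varepsilon^2$ everywhere. The resulting lower bound is $\frac{d-1}2\min_t\log\theta(t)-O(\sqrt d)$. □

## 4. EXAMPLES

In both examples $F$ ranges over all $1$-cocoercive operators, $\varepsilon=\tau\delta$ and $\delta\to0$.

**Example 4.1.** Let $H=K=L^2[0,1]$ and $(Lx)(u)=\int_0^ux(v)\,dv$. Then $\sigma_j=2/((2j-1)\pi)$, so Corollary 3.1 (iii) applies with $\beta=1$ and $A=1/\pi$. The integral there equals $2/(1+t)$. Hence
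$$\log Q\sim\frac1{2\pi\delta}\ \min_{0<t<1-\tau^{-2}}\frac{1-t}{(1+t)\sqrt{t((1-t)\tau^2-1)}}.$$
For $\tau=2$, the minimum is attained at $t\approx0.628$, and $\delta\log Q$ tends to a constant close to $0.0657$.

**Example 4.2.** Let $H=K=L^2[0,\pi]$, and let $L$ be the solution operator at time $1$ of the heat equation with Dirichlet boundary conditions. Then $\sigma_j=\exp(-j^2)$. For every $\tau>1$, Corollary 3.1 (ii) gives
$$\log Q\sim\frac13\Big(\log\frac1\delta\Big)^{3/2}.$$

**Remark 4.4.** In both examples, no algorithm meets the discrepancy principle within the prescribed ball on all instances with a number of queries polynomial in $1/\delta$. This includes every method whose access to $F$ consists of evaluations and steps of the form (1.2), whatever inertial components and projections it uses.

## 5. CONCLUSIONS

For a noisy split cocoercive equation with a compact, non-surjective transfer mapping, the logarithm of the query complexity is given by (1.4), up to the remainder in (1.5), whenever $\Delta<\delta\sigma_1$. For the discrepancy principle, this determines the order of the complexity in finite rank. It also determines the leading constant of its logarithm under power or exponential decay of the singular values.

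The results concern the worst-case residual, not the distance to a solution. We do not claim that the remainder is of lower order for every spectrum. For a general SCSP-MOE in $\mathbb R^d$, Corollary 3.2 (i) leaves the exponent between $(d-1)/2$ and $d/2$.
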